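\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\uno{\mathbf 1}
\def\fro{\mathrm{F}}
\def\che{{\max}}
\def\Loe{{\mathcal L}}
\DeclareMathOperator{\cau}{\mathtt{Cauchy}}

\begin{document}

\begin{frontmatter}

\title{The worst-case accuracy of displacement-based recovery of Cauchy matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If every entry of an $n\times n$ Cauchy matrix carries a small relative error, how accurate are the entries recovered by least squares minimization of the displacement residual? For this method, due to Boito, Fasino and Meini, we prove that the largest first-order amplification of entrywise relative errors, over all real or complex Cauchy points, is asymptotic to $\sqrt{2n}$ and never exceeds $5\sqrt n$. The smallest noise level at which the method can fail to return Cauchy points has order $n^{-1/2}$. For equispaced interlaced points the amplification has order $\log^2 n$. The proofs rest on an energy identity for electrical networks whose conductances are inverse squared distances.
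\end{abstract}

\end{frontmatter}

\section{Introduction}

A Cauchy matrix has entries $C_{ij}=1/(x_i-y_j)$, so its $n^2$ entries depend on only $2n-1$ parameters. This redundancy can be used to recover the matrix from noisy data. The entries may differ by many orders of magnitude, and it is therefore natural to measure both the noise and the recovery error entry by entry, in relative terms.

Our starting point is a paper by Boito, Fasino and Meini \cite{BFM}, which continues the work of Liesen and Luce \cite{LL}. The first three algorithms in \cite{BFM} apply a fixed linear projector to the entrywise reciprocal of the data matrix $A$. The fourth, which we call the \emph{displacement method}, solves
\begin{equation}\label{eq:ls}
  \min_{\hat x,\hat y}\ \sum_{i,j=1}^n\big|A_{ij}(\hat x_i-\hat y_j)-1\big|^2 .
\end{equation}
It is the most accurate of the four in most of the experiments in \cite{BFM}. The error estimate given there for the minimizer is normwise, and involves the separation of the computed points. We ask how much this method can amplify entrywise relative errors when nothing is assumed about the points.

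To first order, the amplification is the norm $\Lambda(x,y)$, induced by the entrywise maximum norm, of the orthogonal projector onto the Loewner matrices with nodes $x,y$. Up to unimodular scalings, this projector is the symmetrized transfer current matrix of an electrical network with $m=n^2$ edges. Norms of such matrices have been studied in connection with routing. The elementary bound is $\sqrt m$, which in our case reads $\Lambda(x,y)\le n$. Kelner and Maymounkov \cite{KM} show that the order $\sqrt m$ is attained by some graphs, and obtain a logarithmic bound for expanders of bounded degree. Schild, Rao and Srivastava \cite{SRS} prove a polylogarithmic bound for arbitrary weights, but it controls the average of the absolute column sums and not the largest one. We know of no earlier bound of smaller order than $n$ that holds for all Cauchy points.

We determine the worst case, including the leading constant:
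$$
  \sup_{x,y}\Lambda(x,y)=(1+o(1))\sqrt{2n}\qquad(n\to\infty),
$$
for both real and complex points. Section~\ref{sec:prelim} relates $\Lambda(x,y)$ to the error of the method and to electrical networks. Section~\ref{sec:identity} proves our main tool, a weighted energy identity, and deduces that $\Lambda(x,y)\le5\sqrt n$ for every $n$. Section~\ref{sec:sharp} establishes the asymptotic formula. Section~\ref{sec:equi} shows that $\Lambda(x,y)$ has order $\log^2n$ for the equispaced interlaced points used in the experiments of \cite{BFM}. Finally, Section~\ref{sec:examples} gives examples in closed form. They show that the method can break down at noise level $(1+o(1))/\sqrt{2n}$, and that a loss of order $\sqrt n$ also occurs in the Frobenius norm.

\subsection{Notation}

We write $\|\cdot\|_\che$ for the largest modulus of an entry and $\|\cdot\|_\fro$ for the Frobenius norm. The all-ones vector is $\uno$ and the canonical basis vectors are $e_i$. Vectors $x,y\in\C^n$ are \emph{Cauchy points} if $d_{ij}=|x_i-y_j|$ is positive for all $i,j$, and then $\cau(x,y)$ is the corresponding Cauchy matrix. Repeated entries within $x$ or within $y$ are allowed. The method \eqref{eq:ls} is stated in \cite{BFM} for real data, and we use the same formula for complex data.

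\section{Preliminaries on error amplification and electrical networks}\label{sec:prelim}

Let $C=\cau(x,y)$ and suppose that
\begin{equation}\label{eq:noise}
  A_{ij}=C_{ij}(1+E_{ij}),\qquad \|E\|_\che\le\delta<1 .
\end{equation}
The differences $\hat x_i-\hat y_j$ are uniquely determined by \eqref{eq:ls}. Their relative errors are
$$
  F_{ij}=C_{ij}(\hat x_i-\hat y_j)-1 .
$$
If $\|F\|_\che<1$, then $\hat x,\hat y$ are Cauchy points and $\widehat C=\cau(\hat x,\hat y)$ has entries $C_{ij}/(1+F_{ij})$. The Loewner matrices with nodes $x,y$ form the space
$$
  \Loe=\Big\{\Big(\frac{f_i-h_j}{x_i-y_j}\Big)_{i,j}\ :\ f,h\in\C^n\Big\},
$$
of dimension $2n-1$. Let $\Pi$ be the orthogonal projector onto $\Loe$ for the Frobenius inner product, and define
$$
  \Lambda(x,y)=\max_{\|E\|_\che\le1}\|\Pi E\|_\che,\qquad
  \Lambda_n=\sup_{x,y}\Lambda(x,y),
$$
where the supremum is over Cauchy points in $\C^n$.

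\begin{theorem}\label{thm:pert}
Assume \eqref{eq:noise} and let $\Lambda=\Lambda(x,y)$. If $\Lambda\delta(2+\delta)<1$, then
$$
  \|F\|_\che\le\frac{\Lambda\delta(1+\delta)}{1-\Lambda\delta(2+\delta)},\qquad
  \|F+\Pi E\|_\che\le\Lambda\delta\big(\delta+(2+\delta)\|F\|_\che\big).
$$
\end{theorem}

\begin{proof}
Since $\uno\uno^T\in\Loe$, the matrix $F$ minimizes $\sum|E_{ij}+(1+E_{ij})F_{ij}|^2$ over $\Loe$. The normal equations say that $E+F+W$ is orthogonal to $\Loe$, where
$$
  W_{ij}=|E_{ij}|^2+(|1+E_{ij}|^2-1)F_{ij}.
$$
Hence $F+\Pi E=-\Pi W$. This gives the second inequality, and the first follows from it.
\end{proof}

For fixed points, the largest value of $\|F\|_\che$ is therefore $\Lambda(x,y)\delta+O(\delta^2)$. In other words, $\Lambda(x,y)$ is the exact first-order amplification factor.

\begin{remark}
For $n\ge2$, the corresponding factor for Algorithms 1--3 of \cite{BFM} has no bound in terms of $n$. Their projectors fix $\uno\uno^T$ and differ from the identity, so some entry $(i,j)$ of the output depends on a different entry $(k,l)$ of the input. The amplification is then at least a fixed multiple of $d_{kl}/d_{ij}$.
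\end{remark}

As $\Pi$ is self-adjoint, $\Lambda(x,y)$ is the maximum over $i,j$ of the sum of the moduli of the entries of $\Pi(e_ie_j^T)$. The space $\Loe$ does not change when all points are translated or scaled. After renumbering, it thus suffices to study $\Pi(e_1e_1^T)$ under the normalization
$$
  y_1=0,\qquad |x_1|=1 .
$$

Join each $x_i$ to each $y_j$ by a wire of conductance $1/d_{ij}^2$, and let a unit current enter at $x_1$ and leave at $y_1$; see \cite{DS} for background. The potentials $u_i$ at $x_i$ and $v_j$ at $y_j$ are the unique real numbers such that $v_1=0$ and
\begin{equation}\label{eq:K}
  \sum_{i,j}\frac{(u_i-v_j)(f_i-h_j)}{d_{ij}^2}=f_1-h_1
  \qquad\text{for all }f,h\in\R^n .
\end{equation}
By \eqref{eq:K}, the $(i,j)$ entry of $\Pi(e_1e_1^T)$ is $\overline{C_{11}}\,C_{ij}(u_i-v_j)$. Set
$$
  R=u_1,\qquad g_{ij}=\frac{|u_i-v_j|}{d_{ij}},\qquad L=\sum_{i,j}g_{ij}.
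$$
Our task is to bound $L$, which is the sum over all wires of current times length.

\begin{lemma}\label{lem:basic}
The following properties hold.
\begin{enumerate}
\item[(i)] $\sum_{i,j}g_{ij}^2=R$, $\ 0<R\le1$, and $0\le u_i,v_j\le R$.
\item[(ii)] $\sum_iu_i/d_{i1}^2=\sum_j(R-v_j)/d_{1j}^2=1$.
\item[(iii)] For any $c\in\R$, the sum of $|u_i-v_j|/d_{ij}^2$ over the pairs in which exactly one of $u_i,v_j$ is larger than $c$ is at most $1$. The same holds with ``smaller'' in place of ``larger''.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $(f,h)=(u,v)$ in \eqref{eq:K} gives $\sum g_{ij}^2=R$. The potentials are not all equal and $g_{11}=R$, so $0<R\le1$. The bounds on $u_i,v_j$ are the maximum principle. For (ii), take $(f,h)=(0,e_1)$ and $(e_1,0)$. For (iii), take the indicator of the points with potential $>c$, or $\ge c$.
\end{proof}

Equation \eqref{eq:K} is preserved when $(x,y,u,v)$ is replaced by
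$$
  (y-x_1\uno,\ x-x_1\uno,\ R\uno-v,\ R\uno-u).
$$
We call this the \emph{mirror} configuration and mark its quantities with a tilde. It has the same $R$ and $L$. Finally, $\Pi$ depends continuously on the points, because $\dim\Loe$ is constant. In proving upper bounds we may therefore assume that the $2n$ points are distinct.

\section{A weighted energy identity and a uniform error bound}\label{sec:identity}

Lemma~\ref{lem:basic}(i) and the Cauchy--Schwarz inequality give $L\le n$. To do better, we estimate weighted sums of the numbers $g_{ij}^2$. Our test vectors combine classical devices: multiplying the solution by a weight, as in Agmon's estimates \cite{Agmon}; dividing by a positive solution, as in Picone's identity \cite{Picone}; and using conformal weights with a parameter that cancels a mean, as Hersch does \cite{Hersch}. For the conductances $1/d_{ij}^2$, the indefinite term produced by these test vectors has rank one, so a single parameter removes it.

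Let either $w(s)=1$ and $\kappa\ge0$, or $w(s)=s$ and $\kappa>0$. Define
$$
  a_i=w(u_i)+\kappa|x_i|^2,\quad b_j=w(v_j)+\kappa|y_j|^2,\quad
  \pi_i=\frac{w(u_i)}{a_i},\quad \sigma_j=\frac{w(v_j)}{b_j}.
$$
The only denominator that can vanish is $b_1$, when $w(s)=s$. In both cases we set $\sigma_1=1$. Consider the two means
\begin{equation}\label{eq:means}
  \frac{\sum_i\pi_iu_i}{\sum_i\pi_i},\qquad \frac{\sum_j\sigma_jv_j}{\sum_j\sigma_j}.
\end{equation}

\begin{lemma}\label{lem:identity}
Let $c$ be one of the means \eqref{eq:means}, with $w(c)>0$, and let
$$
  G_{ij}=w(c)\,x_i\,\frac{u_i-v_j}{x_i-y_j}+w(u_i)(v_j-c).
$$
Then, summing over the pairs with $b_j\ne0$,
$$
  \sum_{i,j}\frac{\kappa|x_iy_j|^2g_{ij}^2+|G_{ij}|^2/w(c)}{a_ib_j}
  =\frac{R-c}{w(R)+\kappa}.
$$
\end{lemma}

\begin{proof}
In \eqref{eq:K} take $f_i=|x_i|^2(u_i-c)/a_i$ and $h_j=|y_j|^2(v_j-c)/b_j$, with $h_1=0$. The right-hand side becomes $(R-c)/(w(R)+\kappa)$. Fix a pair with $b_j\ne0$ and put $P=(u_i-c)w(v_j)$ and $Q=(v_j-c)w(u_i)$. Then
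\begin{gather*}
  P-Q=w(c)(u_i-v_j),\qquad x_iP-y_jQ=(x_i-y_j)G_{ij},\\
  a_ib_j(f_i-h_j)=\kappa|x_iy_j|^2(u_i-v_j)+|x_i|^2P-|y_j|^2Q .
\end{gather*}
Since $P$ and $Q$ are real,
$$
  (P-Q)(|x_i|^2P-|y_j|^2Q)=|x_iP-y_jQ|^2-d_{ij}^2PQ .
$$
Hence the $(i,j)$ term of \eqref{eq:K} equals
$$
  \frac{\kappa|x_iy_j|^2g_{ij}^2+|G_{ij}|^2/w(c)}{a_ib_j}
  -\frac{\pi_i(u_i-c)\,\sigma_j(v_j-c)}{w(c)} .
$$
If $b_1=0$, the $(i,1)$ term of \eqref{eq:K} is $\pi_i(u_i-c)$, which is the same expression without its first fraction. Summed over all pairs, the second fraction gives
$w(c)^{-1}\sum_i\pi_i(u_i-c)\sum_j\sigma_j(v_j-c)$, and this is zero by the choice of $c$.
\end{proof}

From now on we write
$$
  \bar u=\frac1n\sum_iu_i,\qquad \mu_i=\frac{u_i}{|x_i|^2},\qquad
  \nu_j=\frac{v_j}{|y_j|^2}\quad(j\ge2).
$$
Note that $\sum_i\mu_i=1$ by Lemma~\ref{lem:basic}(ii). For $\kappa>0$, let $c(\kappa)\in(0,R]$ be the larger of the means \eqref{eq:means} for $w(s)=s$, and let $\varepsilon(\kappa)=1-c(\kappa)/R$.

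\begin{corollary}\label{cor:energy}
We have $\|u-\bar u\uno\|_2\le1$ and $\|v-\bar u\uno\|_2\le2$. Moreover, for $\kappa>0$ and $c=c(\kappa)$, the numbers
$$
  T_{ij}=\frac{1}{(\mu_i+\kappa)(\nu_j+\kappa)}
  \bigg[\kappa g_{ij}^2+\frac{c}{|y_j|^2}\Big(g_{ij}-\frac{u_i|v_j-c|}{c|x_i|}\Big)^2\bigg]
$$
satisfy $\sum_i\sum_{j\ge2}T_{ij}\le\varepsilon(\kappa)\le1$.
\end{corollary}

\begin{proof}
With $w=1$, $\kappa=0$ and $c=\bar u$, Lemma~\ref{lem:identity} gives $\|G\|_\fro\le1$. Here $G_{i1}=u_i-\bar u$ and $|v_j-\bar u|\le|G_{1j}|+g_{1j}$, which proves the first claim. For the second, take $w(s)=s$ and apply the reverse triangle inequality to $G_{ij}$.
\end{proof}

We keep only the first term of $T_{ij}$ and apply the Cauchy--Schwarz inequality. For index sets $I,J$ with $1\notin J$, this gives
\begin{equation}\label{eq:CS}
  \Big(\sum_{I\times J}g_{ij}\Big)^2\le
  \Big(\sum_{I\times J}T_{ij}\Big)\Big(\sum_I\mu_i+|I|\kappa\Big)
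  \Big(n+\frac1\kappa\sum_J\nu_j\Big).
\end{equation}
The numbers $\nu_j$ can be large when $y_j$ is close to $y_1$. The next proof compensates for this by adding a multiple of the unweighted energy.

\begin{theorem}\label{thm:five}
For all Cauchy points $x,y\in\C^n$ we have $\Lambda(x,y)\le5\sqrt n$.
\end{theorem}

\begin{proof}
Let $\xi_i=1/(1+|x_i-x_1|^2)$ and $\zeta_j=1/(1+|y_j|^2)$, and put $S=\sum_j\zeta_j$ and $\tilde S=\sum_i\xi_i$. Passing to the mirror configuration if necessary, we assume $S\le\tilde S$. The triangle inequality gives
$$
  \xi_id_{i1}^2\le2,\qquad \zeta_jd_{1j}^2\le2,\qquad \xi_i\zeta_jd_{ij}^2\le3 .
$$
Average the identity $R=u_i+(R-v_j)+(v_j-u_i)$ with the weights $\xi_i\zeta_j/(S\tilde S)$. By Lemma~\ref{lem:basic},
$$
  R\le\frac2{\tilde S}+\frac2S+\frac1{S\tilde S}\sum_{i,j}\xi_i\zeta_jd_{ij}g_{ij}
  \le\frac4S+\frac{(3S\tilde S)^{1/2}}{S\tilde S}\le\frac{4+\sqrt3}{S}.
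$$

For $\kappa>0$, the function $\chi(z)=z/(1+\kappa z)$ has derivative at most $1$ on $[0,\infty)$. Thus
$$
  \frac1{R\zeta_j+\kappa}=\chi\Big(\frac{1+|y_j|^2}R\Big)
  \le\chi\Big(\frac{|y_j|^2}R\Big)+\frac1R .
$$
The term $\chi(|y_j|^2/R)$ vanishes for $j=1$ and is at most $1/(\nu_j+\kappa)$ for $j\ge2$. Therefore
$$
  \sum_{i,j}\frac{\kappa g_{ij}^2}{(\mu_i+\kappa)(R\zeta_j+\kappa)}
  \le\sum_i\sum_{j\ge2}T_{ij}+\frac1R\sum_{i,j}g_{ij}^2\le2 .
$$
By the Cauchy--Schwarz inequality, $L^2\le2(1+n\kappa)(n+RS/\kappa)$. The choice $\kappa=\sqrt{RS}/n$ gives $L^2\le2n(1+\sqrt{RS})^2<25n$.
\end{proof}

\begin{corollary}\label{cor:apriori}
Assume \eqref{eq:noise} with $\delta\le1/(30\sqrt n)$. Then the displacement method returns Cauchy points, and
$$
  |\widehat C_{ij}-C_{ij}|\le11\sqrt n\,\delta\,|C_{ij}|\qquad\text{for all }i,j .
$$
\end{corollary}

\begin{proof}
Theorems~\ref{thm:pert} and~\ref{thm:five} give $\|F\|_\che\le8\sqrt n\,\delta\le4/15$, and the relative error in $\widehat C_{ij}$ is $|F_{ij}|/|1+F_{ij}|$.
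\end{proof}

\section{The sharp constant via separation of scales}\label{sec:sharp}

To find the leading constant, we treat near and far points separately. Let $z_0=(x_1+y_1)/2$ and $K\ge1$. Define
$$
  I_0=\{i:|x_i-z_0|\le K\},\qquad J_0=\{j:|y_j-z_0|\le K\},
$$
let $I_1,J_1$ be their complements, and put $L_{kl}=\sum_{I_k\times J_l}g_{ij}$. Mirroring exchanges $L_{01}$ and $L_{10}$, and preserves $L_{00}$ and $L_{11}$. We also set
$$
  p=\sum_{I_1}\frac1{|x_i-z_0|^2},\quad q=\sum_{J_1}\frac1{|y_j-z_0|^2},\quad
  \mu=\sum_{I_1}\mu_i,\quad \nu=\sum_{J_1}\nu_j .
$$
If $|z-z_0|>K$, the distances from $z$ to $x_1$ and $y_1$ equal $(1+O(1/K))|z-z_0|$ and are at least $|z-z_0|/2$. In particular $\nu\le4Rq$ and $\tilde\nu\le4Rp$, while $\mu,\tilde\mu\le1$.

The first lemma bounds the contribution of the near points. As in \cite{KM}, we cut the network at a median potential.

\begin{lemma}\label{lem:near}
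We have $L_{00}^2\le2(1+32K^2)\log(1+n^2)$.
\end{lemma}

\begin{proof}
Let $c$ be a median of $(v_j)_{j\in J_0}$ and $c'$ a median of $(u_i)_{i\in I_0}$. At least half of the indices $j\in J_0$ have $v_j\le c$, and $d_{ij}\le2K$ on $I_0\times J_0$. So Lemma~\ref{lem:basic}(iii) gives $|J_0|\sum_{I_0}\max(u_i-c,0)\le8K^2$. The same argument applies to the negative parts, and to the numbers $v_j-c'$. A median minimizes the sum of absolute deviations, so $\sum_{J_0}|v_j-c|\le\sum_{J_0}|v_j-c'|$. Altogether,
$$
  \sum_{I_0\times J_0}\big(n^{-2}+|u_i-c|+|v_j-c|\big)\le1+32K^2 .
$$
Let $\psi$ be a primitive of $s\mapsto1/(n^{-2}+|s-c|)$. Taking $f_i=\psi(u_i)$ and $h_j=\psi(v_j)$ in \eqref{eq:K}, we get
$$
  \sum_{i,j}\frac{g_{ij}^2}{n^{-2}+|u_i-c|+|v_j-c|}\le\psi(R)-\psi(0)\le2\log(1+n^2).
$$
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For the rest of the section we consider an arbitrary sequence of configurations with $n\to\infty$. Asymptotic notation refers to this sequence.

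\begin{lemma}\label{lem:K}
One can choose $K\in[n^{0.49},n^{0.495}]$ so that
$$
  K^2(p+q)=o(n),\qquad \sum_{I_0}u_i+\sum_{J_0}(R-v_j)=o(K^2).
$$
\end{lemma}

\begin{proof}
We sum over $K=1,2,4,\dots$. Each point contributes at most $4/3$ to the sum of $K^2(p+q)$, so the sum of $K^2(p+q)/n$ is at most $8/3$. Since $|x_i|\le\frac32\max(1,|x_i-z_0|)$, the sum of $K^{-2}\sum_{I_0}u_i$ is at most $\frac43\cdot\frac94\sum_i\mu_i=3$. The same holds in the mirror configuration. The number of powers of two in $[n^{0.49},n^{0.495}]$ tends to infinity, so for one of them the three quantities add up to $o(1)$.
\end{proof}

We fix this $K$. Then $L_{00}=o(\sqrt n)$ and $p+q\le2n^{0.02}$. The next lemma uses the second term of $T_{ij}$ to bound $L_{01}$ together with a share of $L_{11}$.

\begin{lemma}\label{lem:share}
Suppose that $\mu$ and $\nu$ are bounded and bounded away from zero, and that $|I_0|=o(n)$. Then, with $\kappa=\sqrt{\mu\nu}/n$,
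$$
  L_{01}+\frac{\sqrt\mu}{\sqrt\mu+\sqrt\nu}\,L_{11}\le\sqrt{n\,\varepsilon(\kappa)}+o(\sqrt n).
$$
\end{lemma}

\begin{proof}
Let $\varepsilon_k=\sum_{I_k\times J_1}T_{ij}$, so that $\varepsilon_0+\varepsilon_1\le\varepsilon(\kappa)$. By \eqref{eq:CS},
\begin{equation}\label{eq:L11}
  L_{11}\le\sqrt{n\varepsilon_1}\,(\sqrt\mu+\sqrt\nu).
\end{equation}
For $j\in J_1$ put $\tau_j=c(\kappa)/|y_j|^2$ and $\eta_j=|\nu_j-\tau_j|/(\tau_j+\kappa)$. If $\tau>0$ and $\theta=\tau/(\tau+\kappa)$, then for real $g,z$
$$
  \kappa g^2+\tau(g-z)^2=(\tau+\kappa)(g-\theta z)^2+\kappa\theta z^2 .
$$
We apply this to $T_{ij}$, where $\theta z=\eta_ju_i/|x_i|$. Using $\theta\ge\theta^2$ and $\nu_j+\kappa\le(1+\eta_j)(\tau_j+\kappa)$, we obtain
\begin{equation}\label{eq:split}
  T_{ij}\ge\frac{(g_{ij}-\eta_ju_i/|x_i|)^2}{(\mu_i+\kappa)(1+\eta_j)}
  +\frac{\mu_i^2|x_i|^2}{\mu_i+\kappa}\cdot\frac{\kappa\eta_j^2}{\nu_j+\kappa}.
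\end{equation}

The sum of the last term over $I_1\times J_1$ is at most $1$, and
$$
  \sum_{I_1}\frac{\mu_i^2|x_i|^2}{\mu_i+\kappa}\ge\frac{K^2}4\cdot\frac{\mu^2}{\mu+n\kappa}.
$$
Hence $\sum_{J_1}\kappa\eta_j^2/(\nu_j+\kappa)=O(K^{-2})$. As $n+\nu/\kappa=O(n)$, the Cauchy--Schwarz inequality gives $\sum_{J_1}\eta_j=O(\sqrt n/K)$. By Lemma~\ref{lem:K} we also have
$$
  \sum_{I_0}\frac{u_i}{|x_i|}\le\Big(\sum_{I_0}\mu_i\sum_{I_0}u_i\Big)^{1/2}=o(K).
$$
Thus $\sum_{I_0\times J_1}\eta_ju_i/|x_i|=o(\sqrt n)$. The first term in \eqref{eq:split} now yields
\begin{align*}
  L_{01}&\le\Big(\varepsilon_0\,(1-\mu+|I_0|\kappa)\sum_{J_1}(1+\eta_j)\Big)^{1/2}+o(\sqrt n)\\
  &\le\sqrt{n\varepsilon_0(1-\mu)}+o(\sqrt n).
\end{align*}
The claim follows from this, \eqref{eq:L11}, and $\sqrt{\varepsilon_0(1-\mu)}+\sqrt{\varepsilon_1\mu}\le\sqrt{\varepsilon_0+\varepsilon_1}$.
\end{proof}

\begin{theorem}\label{thm:sharp}
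As $n\to\infty$ we have $\Lambda_n=(1+o(1))\sqrt{2n}$. The same holds if the supremum defining $\Lambda_n$ is restricted to real points.
\end{theorem}

\begin{proof}
For the lower bound, let $k=n-1$, $\rho=\sqrt{k/2}$ and $\ell=2\rho+1$, and take
\begin{equation}\label{eq:extremal}
  x_1=-1,\qquad y_1=0,\qquad x_i=\rho,\quad y_i=-1-\rho\quad(i\ge2).
\end{equation}
Coincident points have equal potentials. The current splits between the direct wire, of length and resistance $1$, and the route through the two clusters. That route has length $2\rho+\ell=4\rho+1$ and resistance $2\rho^2/k+\ell^2/k^2=1+\ell^2/k^2$. Hence
$$
  L=1+\frac{4\rho}{2+\ell^2/k^2}=\sqrt{2n}+1+o(1).
$$

For the upper bound, we show that every sequence of configurations has a subsequence along which
\begin{equation}\label{eq:goal}
  L_{01}+L_{10}+L_{11}\le\sqrt{(1-\beta)n}+\sqrt{\beta n}+o(\sqrt n)
\end{equation}
for some $\beta\in[0,1]$. This suffices, because $L_{00}=o(\sqrt n)$ and $\sqrt{1-\beta}+\sqrt\beta\le\sqrt2$. We pass to subsequences freely, and we use two instances of \eqref{eq:CS}:
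\begin{align}
  (L_{01}+L_{11})^2&\le\varepsilon(\kappa)(1+n\kappa)(n+\nu/\kappa),\label{eq:all}\\
  L_{01}^2&\le\varepsilon(\kappa)(1+|I_0|\kappa)(n+\nu/\kappa).\label{eq:nearrows}
\end{align}

\emph{Case 1: $R(p+q)\to0$.} Since also $p+q=o(n)$, we can choose $t\to\infty$ with $nR=o(t)$ and $t(p+q)=o(n)$. Let $\alpha$ be the mean of the numbers $u_i$ with weights $t/(t+|x_i|^2)$. Let $\tilde\alpha$ be the mean of the numbers $R-u_i$ with weights $t/(t+|x_i-x_1|^2)$. The two weights agree up to a factor $1+O(t^{-1/2})$, uniformly in $i$. So we may assume that $\alpha/R\to\beta$ and $\tilde\alpha/R\to1-\beta$.

Suppose that $\beta>0$ and take $\kappa=\alpha/t$. The weight $\pi_i=u_i/(u_i+\kappa|x_i|^2)$ is a nondecreasing function of $u_i$, equal to $t/(t+|x_i|^2)$ at $u_i=\alpha$. Therefore
$$
  \sum_i\pi_i(u_i-\alpha)\ge\sum_i\frac{t\,(u_i-\alpha)}{t+|x_i|^2}=0,
$$
and $c(\kappa)\ge\alpha$. Moreover $n\kappa\to0$ and $\nu/\kappa\le4qtR/\alpha=o(n)$. Then \eqref{eq:all} gives
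\begin{equation}\label{eq:half}
  L_{01}+L_{11}\le\sqrt{(1-\beta)n}+o(\sqrt n).
\end{equation}
If $\beta=0$, we obtain \eqref{eq:half} from any $\kappa$ with $n\kappa\to0$ and $\nu=o(n\kappa)$. Such a choice exists because $\nu\to0$.

The same argument applies to the mirror configuration, with $\tilde\alpha$ in place of $\alpha$ and the second mean in \eqref{eq:means} in place of the first. It gives $L_{10}\le\sqrt{\beta n}+o(\sqrt n)$, and \eqref{eq:goal} follows.

\emph{Case 2: $R(p+q)$ is bounded away from zero.} Now $1/R=O(n^{0.02})$. We may assume that $\bar u/R\to\beta$. By Corollary~\ref{cor:energy},
\begin{equation}\label{eq:conc}
  \sum_i|u_i-\bar u|\le2\sqrt n,\qquad \sum_j|v_j-\bar u|\le2\sqrt n .
\end{equation}
These bounds also hold in the mirror configuration, with $R-\bar u$ in place of $\bar u$. Since $\sqrt n/K^2\to0$ and $(p+q)/K\to0$, they imply
\begin{equation}\label{eq:four}
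  (\mu,\ \nu,\ \tilde\mu,\ \tilde\nu)=\big(\bar up,\ \bar uq,\ (R-\bar u)q,\ (R-\bar u)p\big)+o(1).
\end{equation}
Furthermore $|I_0|\bar u\le\sum_{I_0}u_i+2\sqrt n=O(K^2)$. Thus Lemma~\ref{lem:K} and \eqref{eq:four} give
\begin{equation}\label{eq:few}
  |I_0|\,\nu=o(n),\qquad\text{and likewise}\qquad |J_0|\,\tilde\nu=o(n).
\end{equation}

Next we show that, uniformly for $0<\kappa\le n^{-2/3}$,
\begin{equation}\label{eq:budget}
  \varepsilon(\kappa)\le1-\beta+o(1),\qquad \tilde\varepsilon(\kappa)\le\beta+o(1).
\end{equation}
By symmetry it suffices to prove the first inequality, and we may suppose $\beta>0$. Then $\mu+\nu$ is bounded away from zero by \eqref{eq:four}. For $i\in I_1$ and $j\in J_1$ we have $\mu_i,\nu_j\le4/K^2$, so $\pi_i\ge n^{2/3}\mu_i/5$ and $\sigma_j\ge n^{2/3}\nu_j/5$. One of the denominators in \eqref{eq:means} is therefore at least a positive constant times $n^{2/3}$. All weights lie in $[0,1]$, so by \eqref{eq:conc} the corresponding mean is $\bar u+O(n^{-1/6})=\bar u+o(R)$. This proves \eqref{eq:budget}.

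By \eqref{eq:few} and $\nu=O(n^{0.02})$, we can choose $\kappa\le n^{-2/3}$ with $|I_0|\kappa\to0$ and $\nu=o(n\kappa)$. Then \eqref{eq:nearrows} and its mirror image give
$$
  L_{01}\le\sqrt{(1-\beta)n}+o(\sqrt n),\qquad L_{10}\le\sqrt{\beta n}+o(\sqrt n).
$$
If $\nu\to0$, we can also choose $\kappa$ with $n\kappa\to0$ and $\nu=o(n\kappa)$. Then \eqref{eq:all} and \eqref{eq:budget} give \eqref{eq:half}, and \eqref{eq:goal} follows. The case $\tilde\nu\to0$ is symmetric.

It remains to treat the case where $\nu$ and $\tilde\nu$ are bounded away from zero. On the right of \eqref{eq:four}, the first and third entries are at most $1+o(1)$, and their product equals the product of the other two. So all four entries are bounded and bounded away from zero. By \eqref{eq:few}, Lemma~\ref{lem:share} applies to the configuration and to its mirror. The two coefficients of $L_{11}$ are
$$
  \frac{\sqrt p}{\sqrt p+\sqrt q}+o(1)\qquad\text{and}\qquad\frac{\sqrt q}{\sqrt p+\sqrt q}+o(1),
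$$
and $L_{11}\le5\sqrt n$ by Theorem~\ref{thm:five}. Adding the two inequalities and using \eqref{eq:budget}, we obtain \eqref{eq:goal}.
\end{proof}

\section{Equispaced and interlaced Cauchy points}\label{sec:equi}

The points \eqref{eq:extremal} are strongly clustered. For the regular points of \cite[Example~1]{BFM} the amplification is much smaller, although it is still unbounded.

\begin{theorem}\label{thm:equi}
Let $x_i=i/n$ and $y_i=x_i+1/(2n)$ for $i=1,\dots,n$. There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$,
$$
  c_1\log^2n\le\Lambda(x,y)\le c_2\log^2n .
$$
\end{theorem}

\begin{proof}
We may assume that $n$ is large. After an affine change, the points are $2n$ consecutive integers, and the two families are the parity classes. Given a zero-sum vector $s$ of currents injected at these integers, let $\phi$ be the resulting potential and put
$$
  N(s)=\sum_{i,j}\frac{|\phi(x_i)-\phi(y_j)|}{d_{ij}} .
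$$
This is a norm on zero-sum vectors. By Section~\ref{sec:prelim}, $\Lambda=\Lambda(x,y)$ is the largest value of $N(e_z-e_{z'})/|z-z'|$ for $z,z'$ of opposite parity. The triangle inequality shows that this value is attained at consecutive integers, and that
\begin{equation}\label{eq:path}
  N(e_z-e_{z'})\le\Lambda|z-z'|\qquad\text{for all points }z,z' .
\end{equation}

\emph{Upper bound.} Renumber and translate so that $y_1=0$ and $x_1=\pm1$, and let $\phi$ be the potential given by \eqref{eq:K}. All points lie in $[-2n,2n]$, and one side of the origin contains at least $n$ of them. Thus, for $16\le r\le2n$, each family has at least $r/16$ points with $r/4<|z|\le r/2$. Apply Lemma~\ref{lem:identity} with $w=1$ and $\kappa=r^{-2}$, and denote the first mean in \eqref{eq:means} by $m_r$. We get
\begin{equation}\label{eq:box}
  \sum_{|x_i|,|y_j|\le r}\big(r^{-2}x_i^2y_j^2g_{ij}^2+G_{ij}^2\big)\le4,
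\end{equation}
where
\begin{equation}\label{eq:twoG}
  G_{ij}=x_i\frac{u_i-v_j}{x_i-y_j}+v_j-m_r=y_j\frac{u_i-v_j}{x_i-y_j}+u_i-m_r .
\end{equation}
For the pairs in \eqref{eq:box}, both $|x_i(u_i-m_r)|$ and $|y_j(v_j-m_r)|$ are at most $r|G_{ij}|+|x_iy_j|g_{ij}$. Squaring and summing gives $\sum_{|z|\le r}z^2(\phi(z)-m_r)^2=O(r)$, whence
$$
  \sum_{r/4<|z|\le r}|\phi(z)-m_r|=O(1).
$$
For $r\ge32$, comparing the estimates for $r$ and $r/2$ on $r/4<|z|\le r/2$ gives $|m_r-m_{r/2}|=O(1/r)$. Therefore $M(r)=\sum_{|z|\le r}|\phi(z)-m_r|$ satisfies $M(r)\le M(r/2)+O(1)$. As $0\le\phi\le1$, it follows that $M(r)=O(\log r)$.

If $r/2<\max(|x_i|,|y_j|)\le r$, then \eqref{eq:twoG} gives
$$
  g_{ij}\le\frac2r\big(|G_{ij}|+|u_i-m_r|+|v_j-m_r|\big).
$$
By \eqref{eq:box}, these pairs contribute $O(1+M(r))=O(\log n)$ to $L$. We sum over $r=2n,n,n/2,\dots$ while $r\ge16$. Only $O(1)$ pairs remain, each with $g_{ij}\le1$, so $L=O(\log^2n)$.

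\emph{Lower bound.} Take the points $-n+1,\dots,n$, and the potential $\phi(z)=1/z$ with $\phi(0)=0$. It is produced by the currents
$$
  s_z=\sum_{z'}\frac{\phi(z)-\phi(z')}{(z-z')^2},
$$
where $z'$ runs over the points of parity opposite to $z$. For $z,z'\ne0$, the divided difference of $\phi$ is $-1/(zz')$. So $N(s)$ is at least a positive constant times $\log^2n$. Partial fractions give, for $z\ne0$,
$$
  s_z=-\frac1{z^2}\Big(\sum_{z'}\phi(z')+H_z\Big)+\frac{1-(-1)^z}{z^3},\qquad
  H_z=\sum_{z'}\frac1{z-z'} .
$$
Symmetric terms cancel in both sums. Thus $\sum_{z'}\phi(z')$ is $0$ or $1/n$, and
$$
  |H_z|\le\sum_{k=\max(1,n-|z|)}^{n+|z|}\frac2k .
$$
This is $O(|z|/n)$ for $0<|z|\le n/2$. Also $\sum_z|H_z|=O(n)$, because each $k\le2n$ occurs for $O(k)$ values of $z$. Hence $\sum_{z\ne0}|H_z|/|z|=O(1)$, and so $\sum_z|zs_z|=O(1)$. Writing $s=\sum_zs_z(e_z-e_0)$ and using \eqref{eq:path}, we conclude that $N(s)=O(\Lambda)$.
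\end{proof}

\begin{remark}
These are worst-case results, whereas \cite[Example~1]{BFM} uses independent random signs $E_{ij}=\pm\delta$. For such noise each entry of $\Pi E$ has standard deviation at most $\delta$, since $\Pi$ is an orthogonal projector. This agrees with the weak dependence on $n$ observed there.
\end{remark}

\section{Examples}\label{sec:examples}

The first two examples use repeated points to obtain closed formulas. By continuity, the same phenomena occur for nearby distinct points.

\begin{example}[Breakdown]\label{ex:break}
Take the points \eqref{eq:extremal}. Let $E_{ij}=\delta$ for $i,j\ge2$ and $E_{ij}=-\delta$ otherwise, and put $\omega=2\delta/(1+\delta)$. The numbers $(1-\delta)/A_{ij}$ take the values $-1,\rho,\rho,\ell(1-\omega)$ on four blocks with $1,k,k,k^2$ entries. By uniqueness, $D_{ij}=\hat x_i-\hat y_j$ is constant on the same blocks. So \eqref{eq:ls} reduces to a weighted least squares problem in four unknowns, with the single constraint $D_{11}+D_{22}=D_{12}+D_{21}$. Solving it gives
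$$
  (1-\delta)(\hat x_1-\hat y_1)=-1+\frac{\ell\omega}{2+\ell^2(1-\omega)^2/k^2}.
$$
The right-hand side changes sign at $\omega=(2+o(1))/\ell$. Thus the method returns $\hat x_1=\hat y_1$ for some $\delta=(1+o(1))/\sqrt{2n}$.
\end{example}

\begin{corollary}
Let $\delta_n$ be the supremum of the noise levels $\delta$ such that the displacement method returns Cauchy points for all $n\times n$ data of the form \eqref{eq:noise}. For both real and complex data,
$$
  \tfrac13-o(1)\le\delta_n\sqrt{2n}\le1+o(1).
$$
\end{corollary}

\begin{proof}
If $\Lambda_n\delta(3+2\delta)<1$, then $\|F\|_\che<1$ by Theorem~\ref{thm:pert}. The bounds now follow from Theorem~\ref{thm:sharp} and Example~\ref{ex:break}.
\end{proof}

We have not determined the exact constant in this nonlinear threshold.

\begin{example}[Normwise errors]
Let $n$ be even, $x_i=0$ for all $i$, $y_1=1$, and $y_j=\sqrt{n-1}$ for $j\ge2$. For $E_{ij}=(-1)^i\delta$, the normal equations give
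$$
  (\Pi E)_{ij}=(-1)^i\,\frac{\gamma\delta}{y_j},\qquad
  \gamma=\frac{\sum_jy_j^{-1}}{\sum_jy_j^{-2}}=\frac{1+\sqrt{n-1}}2 .
$$
The first column of $C$ accounts for half of $\|C\|_\fro^2$. Hence, as $\delta\to0$,
$$
  \frac{\|\widehat C-C\|_\fro}{\|C\|_\fro}\ge\sqrt{\frac n8}\,\delta-O(\delta^2).
$$
The Frobenius norm bound implied by Corollary~\ref{cor:apriori} therefore has the correct order as well.
\end{example}

\begin{example}[Arbitrary weights]
In the network of \eqref{eq:extremal}, replace the length $\ell$ by $k$ and let $\rho\to0$. These lengths violate the triangle inequality, so they do not come from Cauchy points. In the limit, half of the current takes the route of length $k$, and $L\to n/2$. Thus, for arbitrary weights, the elementary bound $n$ is sharp up to a factor of two. The improvement to $\sqrt{2n}$ depends on the Cauchy structure.
\end{example}

\begin{thebibliography}{9}

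\bibitem{Agmon}
S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{BFM}
P.~Boito, D.~Fasino, B.~Meini, Advances on the recovery of (perturbed) Cauchy matrices, arXiv preprint, 2026.

\bibitem{DS}
P.~G.~Doyle, J.~L.~Snell, \emph{Random Walks and Electric Networks}, Mathematical Association of America, 1984.

\bibitem{Hersch}
J.~Hersch, Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes, C.~R. Acad. Sci. Paris S\'er. A 270 (1970) 1645--1648.

\bibitem{KM}
J.~Kelner, P.~Maymounkov, Electric routing and concurrent flow cutting, Theoret. Comput. Sci. 412 (2011) 4123--4135; arXiv:0909.2859.

\bibitem{LL}
J.~Liesen, R.~Luce, Fast recovery and approximation of hidden Cauchy structure, Linear Algebra Appl. 493 (2016) 270--280; arXiv:1412.2681.

\bibitem{Picone}
M.~Picone, Sui valori eccezionali di un parametro da cui dipende un'equazione differenziale lineare ordinaria del second'ordine, Ann. Scuola Norm. Sup. Pisa 11 (1910).

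\bibitem{SRS}
A.~Schild, S.~Rao, N.~Srivastava, Localization of electrical flows, in: Proc. 29th ACM--SIAM Symposium on Discrete Algorithms, 2018; arXiv:1708.01632.

\end{thebibliography}

\end{document}
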